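# Dimension-free Approximate Optimal Control of Bounded Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of a mass-action network with interval-valued rates is a nonlinear problem in as many dimensions as there are species. Exact lumping shrinks it when suitable rates coincide. We show that approximate reduction needs no such coincidence. Fix bounds on the size of a reaction, the total rate of each reactant multiset, the total concentration and the time horizon. Fix also an initial condition and $d$ bounded linear observables. Then the stochastic system with $O(N)$ molecules, under arbitrary feedback, and the deterministic control system have the same observed trajectories up to an expected error $O(\log N\sqrt{\log(dN)/N})$. The constant does not depend on the number of species or reactions, and the exponent $1/2$ is optimal. For fixed $d$ and costs that are Lipschitz in the observables, we obtain three randomized algorithms. The first finds a reweighted subnetwork of size $\exp(O(\log^2(1/\varepsilon)))$ that preserves all optimal values up to $\varepsilon$. The second estimates an optimal value with $\exp(\tilde O(\varepsilon^{-2}))$ queries, whatever the size of the network. The third finds an $\varepsilon$-optimal control in time $\exp(\tilde O(\varepsilon^{-4}))$ times that size.

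## I. Introduction

When the kinetic parameters of a chemical reaction network (CRN) are inputs that range over intervals, questions of design and robustness become optimal control and reachability problems for polynomial differential equations. Global methods, such as solving the Hamilton–Jacobi–Bellman equation on a grid, take time exponential in the number of species. Models in epidemiology and cell signaling can have many thousands of species.

Larsen, Toller, Tribastone, Tschaikowski and Vandin [1] lump the species of a controlled CRN (CCRN) so that optimal costs are preserved exactly. Their reduction requires certain sums of rates to be equal. Its correctness proof passes through a controlled Markov chain with about $N$ molecules, where $N$ tends to infinity for a fixed network.

We ask how large $N$ has to be. One might expect it to exceed the number of species. Otherwise most species are absent from the chain, and a feedback controller can tailor its decisions to the few that are present. We show that this advantage is small however many species there are. The Markov chain, an auxiliary device in [1], is therefore itself a reduction.

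Our assumptions are as follows. Reactions have at most $k$ reactants and $k$ products. The upper rates of the reactions with any given reactant multiset sum to at most $\Lambda$. From a given initial condition, the total concentration stays at most $1$ up to time $T$. Trajectories are compared through $d$ linear observables with coefficients in $[-1;1]$, and costs are $1$-Lipschitz in the observed trajectory. With constants $C$ that depend only on $k,\Lambda,T$, we prove that:

- every feedback policy of the $N$-molecule system is matched by the deterministic system, and conversely, up to an expected error $C\log N\sqrt{\log(dN)/N}$ (Theorems 1 and 2);
- a random list of $\exp(C\varepsilon^{-4}\log(d/\varepsilon))$ controls reproduces every observed trajectory up to $\varepsilon$, and for fixed $\varepsilon$ and $d$ it is computed in time linear in the size of the network (Theorem 3);
- an optimal value can be estimated within $\varepsilon$ by a number of queries that does not depend on the size of the network (Theorem 4);
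- a random reweighted subnetwork of size $(\varepsilon^{-1}\log d)^{C\log(1/\varepsilon)}$ preserves all optimal values and observed reachable sets up to $\varepsilon$ (Theorem 5).

The constants grow quickly with $\Lambda T$, and Section V shows that at least exponential growth is unavoidable in Theorem 1.

The usual proof of a controlled fluid limit feeds the control used by the chain into the differential equations. This fails when molecules are few (Example 2). We instead construct a new control by a fixed-point argument. Its error is the noise of the chain tested against a costate. Costates have short approximate descriptions, which lets us bound this noise uniformly.

*Related work.* Exact optimality-preserving lumping has been characterized for linear [2] and positive bilinear [3] control systems. For networks without control, [4] studies the parameter values that admit exact lumping, and [5] computes approximate lumpings for a given tolerance.

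Fluid limits go back to Kurtz [6]. They have been extended to uncertain rates [7] and to optimal control [8]–[10], with rate $N^{-1/2}$ for a fixed state space. These estimates are not uniform over the class considered here. For instance, [8] uses Euclidean Lipschitz constants, and that of a sum of $n$ concentrations is $\sqrt n$. The constant in [11] grows with the square root of the number of states. Sharp rates for controlled diffusions are given in [12], [13]; the latter also compares particles with a shadowing flow. Without control, interaction graphs give estimates on general state spaces [14]. We know of no earlier controlled fluid limit for reaction networks that is uniform in the number of species. A static analogue is the estimation of dense constraint satisfaction problems from a sample [15], where the sample size $O(\varepsilon^{-2})$ was recently obtained [16]–[18].

Our proofs borrow increment formulas from optimal control [19], Maurey's sampling method [20], PAC-Bayesian chaining [21], sample compression [22], a self-normalized martingale inequality [23] and sparse sampling for decision processes [24].

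*Paper outline.* Section II defines the two control systems and Section III studies costates. Section IV proves the reduction theorems, and Section V discusses their sharpness. Section VI concludes. The longest proof is given in Section VII.

## II. Controlled CRNs

A CCRN has finite sets $\mathcal S$ of species and $\mathcal R$ of reactions. Reaction $r$ turns the multiset $\rho_r$ into $\pi_r$ and has rate bounds $0\le\underline\alpha_r\le\overline\alpha_r$. We write $\nu_r=\pi_r-\rho_r$, denote the $\ell_1$ norm by $|\cdot|$, and set $x^{[\rho]}=\prod_A x_A^{\rho(A)}/\rho(A)!$.

A *control* is a measurable map $\alpha:[0;T]\to[\underline\alpha;\overline\alpha]$. Given $v_0\ge0$, its *trajectory* $v^\alpha$ solves
$$\partial_t v=f(v,\alpha):=\sum_r\alpha_r\,v^{[\rho_r]}\,\nu_r,\qquad v(0)=v_0 .$$
We shall often use the identities
$$\sum_{|\rho|=j}x^{[\rho]}=\frac{|x|^j}{j!}\quad(x\ge0),\qquad \partial_{x_A}x^{[\rho]}=x^{[\rho-A]}\quad(A\in\rho).\tag{1}$$

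**Definition 1 (Bounded CCRN).** Let $k,\Lambda\ge1$ and $T>0$. A CCRN with initial condition $v_0$ is *$(k,\Lambda,T)$-bounded* if:

- (B1) $|\rho_r|,|\pi_r|\le k$ for every reaction $r$;
- (B2) $\sum_{r:\rho_r=\rho}\overline\alpha_r\le\Lambda$ for every multiset $\rho$;
- (B3) every trajectory exists on $[0;T]$ and satisfies $|v^\alpha(t)|\le1$.

Condition (B3) is the assumption of [1] that reachable sets lie in an $\ell_1$ ball, with the radius taken as the unit of concentration.

Throughout, $C$ denotes a constant that depends only on $k,\Lambda,T$, is nondecreasing in $T$, and may change from line to line. By (1), (B1) and (B2),
$$|f(x,\alpha)|\le C,\qquad |f(x,\alpha)-f(y,\alpha)|\le C|x-y|\qquad\text{for }|x|,|y|\le6 .\tag{2}$$

**Definition 2 (Observables and Costs).** Fix *observables* $o_1,\dots,o_d\in[-1;1]^{\mathcal S}$. By adding observables if necessary, we assume that $d\ge3$ and $o_1=(1,\dots,1)$. For vectors and paths, set
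$$\|x\|=\max_i|\langle o_i,x\rangle|,\qquad \|x\|_T=\sup_{t\le T}\|x(t)\| .$$
A *cost* is a measurable real function $\Psi$ of càdlàg paths in $\mathbb R^{\mathcal S}$ with $|\Psi(x)-\Psi(y)|\le\|x-y\|_T$. Its *optimal value* is $V(\Psi)=\inf_\alpha\Psi(v^\alpha)$.

Up to scaling, this covers running and final costs that are Lipschitz in the observables. No convexity is assumed.

**Example 1.** The vaccination model of [1] on $n$ groups has the reactions
$$S_i\to R_i+V_i,\qquad S_i+I_j\to I_i+I_j,\qquad I_i\to R_i,\qquad R_i\to S_i .$$
Give each reaction its own arbitrary rate interval within $[0;\Lambda]$. Let the total population be $1/(1+\Lambda T)$, and let the counters $V_i$ start at zero. This CCRN is $(2,\Lambda,T)$-bounded for every $n$. The totals of infected and of vaccinated are observables. If the recovery rates are distinct, a species equivalence of [1] that separates the four types cannot merge any two of the $I_i$.

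If each group is instead given unit mass, our normalization requires contact rates of order $1/n$. Our results thus concern dense heterogeneous mixing, and they are not uniform over sparse contact graphs.

We construct the stochastic system from random *marks*. For each multiset $\rho$, fix disjoint intervals $U_r\subseteq[0;\Lambda]$ of length $\overline\alpha_r$, one for each reaction with $\rho_r=\rho$. A mark $u\in U_r$ *proposes* $r$ for $\rho$. The proposal is *forced* if $u$ lies in the first $\underline\alpha_r$ units of $U_r$. Fix also disjoint intervals $U_A\subseteq[0;\Lambda]$ of length $\Lambda v_0(A)$, and an order on the products of each reaction.

**Definition 3 ($N$-molecule System).** Let $N\ge\max\{k,3\}$. The system has $4N$ slots, each empty or holding one molecule. All marks are independent and uniform on $[0;\Lambda]$.

1. Each of the first $N$ slots draws a mark and initially holds $A$ if the mark lies in $U_A$. All other slots are empty.
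2. Each set $J$ of at most $k$ slots, including the empty set, has an independent Poisson clock of rate $\Lambda N^{1-|J|}$. A mark is drawn at each tick.
3. Suppose that all slots of $J$ are occupied and the mark proposes $r$ for their content. If the proposal is forced, $r$ fires. Otherwise a *policy* decides whether it fires, as a measurable function of all ticks and marks so far. Firing empties $J$ and puts the products into the first free slots.

Let $X(t)$ be the vector of molecule counts divided by $N$. Nothing fires after the time $\zeta=\inf\{t:|X(t)|>3\}$, so $|X|\le4$. We write $V_N(\Psi)$ for the infimum of $\mathbb E\Psi(X)$ over all policies.

The total clock rate is at most $e^4\Lambda N$. Up to time $\zeta$, reaction $r$ has intensity
$$N\alpha_r(t)\,a_{\rho_r}(X(t-)),\qquad a_\rho(x)=N^{-|\rho|}\prod_A\binom{Nx_A}{\rho(A)},\tag{3}$$
for a predictable process $\alpha(t)\in[\underline\alpha;\overline\alpha]$. Conversely, any feedback law $\alpha(t,x)$ is realized by firing on the first $\alpha_r(t,X(t-))$ units of $U_r$. In particular, every control defines an *open-loop policy*.

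Apart from the random initial state and the form of the cutoff, Definition 3 thus contains the uncertain Markov chains of [1].

**Example 2.** Take reactions $A_i\to B_i$ with rates in $[0;1]$, and let $v_0$ be uniform on $A_1,\dots,A_n$. Consider the feedback law with rate $1$ for the species present and rate $0$ for the others. The chain converts an expected fraction $1-e^{-T}$ of its molecules. Under the same control, the differential equations convert at most $N/n$. For $n\gg N$, a different control is needed to match the chain.

## III. Costates of Controlled CRNs

We fix a $(k,\Lambda,T)$-bounded CCRN.

**Remark 1.** Sections III, IV-A and VII use (B3) only in the weaker form $|v_0|\le1$ and $|v^\alpha(t)|\le2$. This is needed in the proof of Theorem 5.

### A. Shadowing

Fix an integer $L\ge0$, a step $\tau>0$ with $L\tau\le T$, and $\eta\in(0;1]$. Put $t_l=l\tau$. For $l<L$, fix boxes $B_l=[\underline b_l;\overline b_l]\subseteq[\underline\alpha;\overline\alpha]$. We identify $\beta\in\prod_lB_l$ with the control that equals $\beta_l$ on $[t_l;t_{l+1})$ and $\underline\alpha$ afterwards.

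If a control $\alpha$ has average $\alpha_l$ on $[t_l;t_{l+1}]$, then (2) and the linearity of $f$ in $\alpha$ give
$$|v^\alpha(t_{l+1})-v^\alpha(t_l)-\tau f(v^\alpha(t_l),\alpha_l)|\le C\tau^2 .\tag{4}$$

We use the smoothed bang-bang rule
$$\phi_{l,r}(s)=\underline b_{l,r}+(\overline b_{l,r}-\underline b_{l,r})\min\{1,\max\{0,s/\eta\}\}.$$
The map $s\mapsto s\phi_{l,r}(s)$ is $2\overline\alpha_r$-Lipschitz for every $\eta$, and
$$s\,(a-\phi_{l,r}(s))\le\eta\,\overline\alpha_r\qquad\text{for all }a\in[\underline b_{l,r};\overline b_{l,r}].\tag{5}$$

**Definition 4 (Costate).** An *atom* is either a pair $(l,\gamma)$, with $l<L$ and $\gamma$ a multiset of fewer than $k$ species, or a pair $(l,o)$, with $l\le L$ and $o$ one of the $2d$ signed observables $\pm o_i$. For $p\in\mathbb R^{\mathcal S}$, put
$$b_{l,\gamma}(p)_A=\sum_{r:\rho_r=\gamma+A}\langle\nu_r,p\rangle\,\phi_{l,r}(\langle\nu_r,p\rangle),\qquad b_{l,o}(p)=o .$$
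A *weight* $\omega$ is a nonnegative function on atoms. Its *costate* $p^\omega$ and its control $\beta^\omega$ are defined by
$$p_{L+1}=0,\qquad p_l=p_{l+1}+\sum_a\omega(l,a)\,b_{l,a}(p_{l+1}),\qquad \beta^\omega_{l,r}=\phi_{l,r}(\langle\nu_r,p_{l+1}\rangle).$$
Given vectors $y_l\ge0$ with $|y_l|\le6$, we say that $\omega$ is *dominated by* $(y_l)$ if
$$\sum_{l,o}\omega(l,o)=1\qquad\text{and}\qquad\omega(l,\gamma)\le\tau y_l^{[\gamma]} .$$

By (B1) and (B2), for each atom $(l,a)$ and species $A$ there are $c_B\ge0$ with $\sum_Bc_B\le4k\Lambda$ such that
$$|b_{l,a}(p)_A-b_{l,a}(p')_A|\le\sum_Bc_B|p_B-p'_B|,\qquad |b_{l,a}(0)_A|\le1 .\tag{6}$$
A dominated weight has $|\omega|\le1+e^6T$. By (6) and the discrete Gronwall inequality, all entries of its costate are bounded by $C$.

**Proposition 1 (Shadowing).** Let $x_0,\dots,x_L\ge0$ satisfy $|x_l|\le4$, let $\alpha_l\in B_l$, and put $\xi_l=x_{l+1}-x_l-\tau f(x_l,\alpha_l)$. There is a weight $\omega$ such that, with $\beta=\beta^\omega$ and $p=p^\omega$, the weight is dominated by $(x_l+v^\beta(t_l))_l$ and
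$$\max_{l\le L}\|x_l-v^\beta(t_l)\|\le\langle p_0,x_0-v_0\rangle+\sum_{l<L}\langle p_{l+1},\xi_l\rangle+C(\eta+\tau).$$

*Proof.* For $\beta\in\prod_lB_l$, let $v_l=v^\beta(t_l)$ and $e_l=x_l-v_l$. With $\theta=\eta^{-1}\log(2d(L+1))$, define
$$\omega(l,\gamma)=\tau\int_0^1(v_l+se_l)^{[\gamma]}\,ds,\qquad \omega(l,o)=\frac{\exp(\theta\langle o,e_l\rangle)}{\sum_{l',o'}\exp(\theta\langle o',e_{l'}\rangle)} .$$
This weight is dominated by $(x_l+v_l)_l$. A distribution on $2d(L+1)$ points has entropy at most $\theta\eta$, so
$$\sum_{l,o}\omega(l,o)\langle o,e_l\rangle\ge\max_l\|e_l\|-\eta .\tag{7}$$

The map $\beta\mapsto\beta^\omega$ is continuous from $\prod_lB_l$ to itself. By Brouwer's theorem it has a fixed point, which we now take as $\beta$.

Let $l<L$ and $s_r=\langle\nu_r,p_{l+1}\rangle$. By (1),
$$\tau\big(x_l^{[\rho]}-v_l^{[\rho]}\big)=\sum_{A:\rho(A)>0}\omega(l,\rho-A)\,e_l(A).$$
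Since $\beta_{l,r}=\phi_{l,r}(s_r)$, it follows that
$$\sum_\gamma\omega(l,\gamma)\langle b_{l,\gamma}(p_{l+1}),e_l\rangle=\tau\sum_rs_r\beta_{l,r}\big(x_l^{[\rho_r]}-v_l^{[\rho_r]}\big).$$
Let $\xi'_l=v_{l+1}-v_l-\tau f(v_l,\beta_l)$. The recursions for $p_l$ and $e_l$ now give
$$\sum_o\omega(l,o)\langle o,e_l\rangle=\langle p_l,e_l\rangle-\langle p_{l+1},e_{l+1}\rangle+\langle p_{l+1},\xi_l-\xi'_l\rangle+\tau\sum_rs_r(\alpha_{l,r}-\beta_{l,r})\,x_l^{[\rho_r]} .$$
The last term is at most $e^4\Lambda\tau\eta$ by (5), and $|\xi_l'|\le C\tau^2$ by (4). For $l=L$, the left-hand side equals $\langle p_L,e_L\rangle$. Summing over $l$ and using (7) proves the claim. ∎

### B. Sampling

Let $\mathrm{Poi}(\omega)$ be the law of independent Poisson variables, one per atom, with means given by $\omega$. The next result shows that a few random atoms determine each entry of a costate approximately.

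**Proposition 2 (Sampling).** Let $\omega$ be a dominated weight, let $m\ge1$, and let $m\tilde\omega$ have law $\mathrm{Poi}(m\omega)$. Then, for all $l$ and $A$,
$$\mathbb E\,|p^{\tilde\omega}_l(A)-p^\omega_l(A)|^2\le C/m .$$

*Proof.* Write $p=p^\omega$ and $\tilde p=p^{\tilde\omega}$. Let $w_j=\sum_a\omega(j,a)$, and let $\epsilon_l$ be the maximum over $A$ of the $L^2$ norm of $\tilde p_l(A)-p_l(A)$. We have
$$\tilde p_l-p_l=\sum_{j\ge l}\sum_a\omega(j,a)\big[b_{j,a}(\tilde p_{j+1})-b_{j,a}(p_{j+1})\big]+\sum_{j\ge l}\sum_a(\tilde\omega-\omega)(j,a)\,b_{j,a}(\tilde p_{j+1}).$$
By (6), each entry of the first sum has $L^2$ norm at most $C\sum_{j\ge l}w_j\epsilon_{j+1}$.

The vector $\tilde p_{j+1}$ depends only on atoms of steps after $j$. The terms of the second sum are therefore orthogonal, and each entry has second moment at most $m^{-1}\sum_{j\ge l}w_jC(1+\epsilon_{j+1})^2$.

Since $\sum_jw_j\le C$, the Cauchy–Schwarz inequality gives
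$$\epsilon_l^2\le C/m+C\sum_{j\ge l}w_j\epsilon_{j+1}^2 .$$
The discrete Gronwall inequality concludes. ∎

### C. A Reference Measure

Naming a sampled species takes $\log|\mathcal S|$ bits in general. We avoid this cost by finding one measure against which all trajectories have bounded entropy.

For nonnegative functions on a countable set, let
$$\mathrm{Ent}(x\,|\,\mu)=\sum_{A:x_A>0}x_A\log(1+x_A/\mu_A).$$
This increases in $x$ and decreases in $\mu$. It is homogeneous and subadditive in the pair $(x,\mu)$, because $t\log(1+t)$ is convex.

For nonempty products, $1+\prod t_i\le\prod(1+t_i)$. Moreover, $\sum_\gamma\gamma(A)x^{[\gamma]}\le x_Ae^{|x|}$. Hence
$$\sum_\gamma x^{[\gamma]}\log\big(1+x^{[\gamma]}/\mu^{[\gamma]}\big)\le1+e^{|x|}\,\mathrm{Ent}(x\,|\,\mu).\tag{8}$$

**Definition 5 (Reference Measure).** The recursive procedure DRAW acts as follows.

- With probability $1/2$, it draws a mark and returns $A$ if the mark lies in $U_A$.
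- With probability $2^{-j-2}$, for $0\le j\le k$, it calls itself $j$ times, and draws a mark and a uniform $c\in\{1,\dots,k\}$. It returns the $c$-th product of the reaction proposed for the $j$ species obtained.

In all other cases, including the failure of a recursive call, it fails. Let $\mu_A$ be the probability that DRAW returns $A$.

A call makes at most $1/2$ direct recursive calls on average, so the expected total number of calls is at most $2$.

**Proposition 3 (Entropy).** For all controls $\alpha$ and $t\le T$, we have $\mathrm{Ent}(v^\alpha(t)\,|\,\mu)\le C$.

*Proof.* Let $g(x)=\sum_r\overline\alpha_rx^{[\rho_r]}\pi_r$ and $\kappa=2^{-k-2}/(k\Lambda)$. By construction, $\mu\ge v_0/2$ and $\mu\ge\kappa g(\mu)$. In particular, $v=v^\alpha$ stays supported on the support of $\mu$.

Put $h(t)=\mathrm{Ent}(v(t)\,|\,\mu)$, so that $h(0)\le\log3$. The derivative of $x\log(1+x/\mu_A)$ lies between $0$ and $1+\log(1+x/\mu_A)$, and $\partial_tv\le g(v)$. Thus, almost everywhere,
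$$\partial_th\le|g(v)|+\sum_Ag_A(v)\log(1+v_A/\mu_A)\le C+\mathrm{Ent}(g(v)\,|\,\mu)+h .$$
The last step distinguishes whether $g_A(v)$ or $v_A$ is larger.

Using $\mu\ge\kappa g(\mu)$, subadditivity over reactions, (B2) and (8), we obtain
$$\mathrm{Ent}(g(v)\,|\,\mu)\le|g(v)|\log(1/\kappa)+\mathrm{Ent}(g(v)\,|\,g(\mu))\le C+k\Lambda(1+e^2h).$$
Hence $\partial_th\le C(1+h)$, and Gronwall's inequality applies. ∎

The *reference weight* of $\mu$ is
$$\bar\omega(l,\gamma)=\tau\mu^{[\gamma]},\qquad\bar\omega(l,o)=\frac1{2d(L+1)} .$$
The relative entropy of $\mathrm{Poi}(m\omega)$ with respect to $\mathrm{Poi}(m\bar\omega)$ equals $m\sum(\omega\log(\omega/\bar\omega)-\omega+\bar\omega)$. By (8), every $\omega$ dominated by $(y_l)$ therefore satisfies
$$\mathrm{KL}\big(\mathrm{Poi}(m\omega)\,\|\,\mathrm{Poi}(m\bar\omega)\big)\le Cm\Big(\log(d(L+1))+\tau\sum_{l<L}\mathrm{Ent}(y_l\,|\,\mu)\Big).\tag{9}$$
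This remains true if $\mathcal S$ is replaced by any countable set and $\mu$ by any measure on it with $|\mu|\le2$.

## IV. Approximately Optimality-preserving Reduction

### A. Reduction to Few Molecules

Let
$$\delta_N=\log N\,\sqrt{\frac{\log(dN)}N}.$$
Fix a policy. Take $L=N$, $\tau=T/N$, $\eta=1/N$ and deterministic boxes $B_l$, and put $x_l=X(t_l)$.

We split the randomness into $2N$ independent *blocks*. For $i\le N$, block $Y_i$ is the initial mark of slot $i$. For $0\le l<N$, block $Y_{N+l+1}$ consists of the ticks in $(t_l;t_{l+1}]$ and their marks.

For $i\le N$, let $\Delta_i$ be $1/N$ times the difference between the initial content of slot $i$ (a unit vector or zero) and $v_0$. For the other blocks, let
$$\Delta_{N+l+1}=x_{l+1}-x_l-\int_{t_l\wedge\zeta}^{t_{l+1}\wedge\zeta}\sum_r\alpha_r(t)\,a_{\rho_r}(X(t))\,\nu_r\,dt .$$
By (3), $\Delta_i$ is a function of $Y_1,\dots,Y_i$ with mean zero given $Y_1,\dots,Y_{i-1}$. The number of ticks in a block is Poisson with mean at most $C$, so
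$$\mathbb E|\Delta_i|^2\le C/N^2 .\tag{10}$$
For a sequence $q=(q_0,\dots,q_N)$ of vectors, the *noise tested against* $q$ is
$$\mathcal N(q)=\sum_{i=1}^{2N}\langle q_{(i-N)^+},\Delta_i\rangle .$$

The costate of Proposition 1 depends on the whole path, so martingale estimates do not apply to it directly. We need a bound that holds for all costates at once.

**Proposition 4 (Uniform Noise Bound).** There is a random variable $Z\ge0$ with $\mathbb EZ\le C\delta_N$ such that, almost surely, $\mathcal N(p^\omega)\le Z$ for every control $\beta$ and every weight $\omega$ dominated by $(x_l+v^\beta(t_l))_l$.

*Proof.* See Section VII. ∎

**Theorem 1 (Dimension-free Fluid Limit).** For every $(k,\Lambda,T)$-bounded CCRN with $d$ observables and every $N\ge\max\{k,3\}$:

1. every policy satisfies $\ \mathbb E\inf_\alpha\|X-v^\alpha\|_T\le C\delta_N$;
2. for every control $\alpha$, its open-loop policy satisfies $\ \mathbb E\|X-v^\alpha\|_T\le C\delta_N$.

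The constant depends only on $k,\Lambda,T$.

*Proof.* Let $\alpha_l$ be the average of $\alpha(t)$ on $[t_l;t_{l+1}]$. For 1), where $\alpha(t)$ is the process in (3), take $B_l=[\underline\alpha;\overline\alpha]$. For 2), the averages are deterministic and we take $B_l=\{\alpha_l\}$.

Let $n^*$ be the largest number of ticks in a block. As a maximum of $N$ Poisson variables with bounded mean, it satisfies $\mathbb En^*\le C\log N$. Within a step, $X$ moves by at most $2kn^*/N$ in $\ell_1$.

Each difference $x^{[\rho]}-a_\rho(x)$ is nonnegative, and $\sum_{|\rho|=j}a_\rho(x)=N^{-j}\binom{N|x|}j$. Hence $\sum_{|\rho|\le k}|x^{[\rho]}-a_\rho(x)|\le C/N$ in every state of the system.

Let $L'$ be the largest $l\le N$ with $t_l\le\zeta$. For $l<L'$, these estimates and (2) show that $\xi_l=x_{l+1}-x_l-\tau f(x_l,\alpha_l)$ satisfies
$$|\xi_l-\Delta_{N+l+1}|\le C\tau(1+n^*)/N .$$

For each outcome, apply Proposition 1 to $x_0,\dots,x_{L'}$. Extend the resulting weight by zero to later steps, which extends its costate by zero. Costates are bounded, and trajectories move by at most $C\tau$ within a step. Proposition 4 therefore gives
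$$\sup_{t\le\zeta\wedge T}\|X(t)-v^\beta(t)\|\le\mathcal N(p^\omega)+C\,\frac{1+n^*}N\le Z+C\,\frac{1+n^*}N=:Z' .$$
In case 2) we have $\beta_l=\alpha_l$. By (4) and the discrete Gronwall inequality, we may then replace $v^\beta$ by $v^\alpha$ after increasing $C$.

If $\zeta\le T$, the observable $o_1$ shows that $Z'>3-2=1$, while the distance on all of $[0;T]$ is at most $6$. In every case, that distance is thus at most $6Z'$. Since $\mathbb EZ'\le C\delta_N$, both claims follow. ∎

**Theorem 2 (Value Preservation).** Under the assumptions of Theorem 1, every cost satisfies
$$|V_N(\Psi)-V(\Psi)|\le C\delta_N .$$

*Proof.* Part 1) of Theorem 1 gives $\mathbb E\Psi(X)\ge V(\Psi)-C\delta_N$ for every policy. Part 2) gives $V_N(\Psi)\le\Psi(v^\alpha)+C\delta_N$ for every control. ∎

The same proof applies if policies are restricted to feedback laws $\alpha(t,x)$.

### B. Reconstruction of Controls

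We next compute controls of the original network. Operation counts assume unit cost for real arithmetic and for drawing random numbers. Throughout, $0<\varepsilon\le1/2$. In proofs we may take $\varepsilon$ small and establish an error $C\varepsilon$, because replacing $\varepsilon$ by $\varepsilon/C$ preserves the form of all bounds.

**Theorem 3 (Control Reconstruction).** Let $n_\varepsilon=\exp(C\varepsilon^{-4}\log(d/\varepsilon))$. Given a $(k,\Lambda,T)$-bounded CCRN with $d$ observables, a randomized algorithm lists at most $n_\varepsilon$ piecewise constant controls, together with their trajectories up to error $\varepsilon$. It uses an expected number of at most $n_\varepsilon(|\mathcal S|+|\mathcal R|)$ operations. With probability at least $2/3$, for every control $\alpha$ there is a listed $\beta$ with $\|v^\alpha-v^\beta\|_T\le\varepsilon$.

For every cost, the best computed trajectory then belongs to a $3\varepsilon$-optimal control.

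*Proof.* Take $L=\lceil1/\varepsilon\rceil$, $\tau=T/L$, $\eta=\varepsilon$, $B_l=[\underline\alpha;\overline\alpha]$ and $m=\varepsilon^{-4}$. One trial draws $m\tilde\omega$ from $P=\mathrm{Poi}(m\bar\omega)$ and returns $\tilde\beta=\beta^{\tilde\omega}$.

To sample from $P$, draw for each $l<L$ and $j<k$ a Poisson number, with mean $m\tau/j!$, of $j$-tuples from DRAW, and discard those with a failure. The atoms $(l,o)$ are drawn directly. There are at most $Cm$ atoms on average, and each costs $C(|\mathcal S|+|\mathcal R|)$ operations. The Euler scheme with step $\tau$ gives $v^{\tilde\beta}$ up to $C\varepsilon$ in $\ell_1$.

Fix a control $\alpha$, and apply Proposition 1 to $x_l=v^\alpha(t_l)$ and the averages $\alpha_l$. By (4), this yields a weight $\omega$ and a control $\beta=\beta^\omega$ with $\|v^\alpha-v^\beta\|_T\le C\varepsilon$.

Suppose first that $m\tilde\omega$ is drawn from $Q=\mathrm{Poi}(m\omega)$. By Proposition 2,
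$$\mathbb E_Q|\tilde\beta_{l,r}-\beta_{l,r}|\le\frac{C\overline\alpha_r}{\eta\sqrt m}=C\varepsilon\,\overline\alpha_r .$$
By (2) and Gronwall's inequality,
$$\sup_t|v^{\tilde\beta}(t)-v^\beta(t)|\le C\int_0^T\sum_r|\tilde\beta_r(t)-\beta_r(t)|\,v^\beta(t)^{[\rho_r]}\,dt .$$
The right-hand side has mean at most $C\varepsilon$. For a suitable constant $c_0$, the event $E=\{\|v^{\tilde\beta}-v^\alpha\|_T\le c_0\varepsilon\}$ therefore has $Q(E)\ge1/2$.

Subadditivity gives $\mathrm{Ent}(x+v\,|\,\mu)\le\mathrm{Ent}(x\,|\,\mu/2)+\mathrm{Ent}(v\,|\,\mu/2)$. Proposition 3 and (9) then yield $\mathrm{KL}(Q\|P)\le Cm\log(d/\varepsilon)$. Since $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$, we conclude that
$$P(E)\ge p_*:=\exp(-C\varepsilon^{-4}\log(d/\varepsilon)).$$

Choose a maximal set $\mathcal Y$ of trajectories with pairwise distances greater than $2c_0\varepsilon$. The corresponding events are disjoint, so $|\mathcal Y|\le1/p_*$. With probability at least $2/3$, each of them occurs in one of $\lceil p_*^{-1}\log(3/p_*)\rceil$ independent trials. Every trajectory is then within $3c_0\varepsilon$ of that of a listed control. ∎

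### C. Reduction to a Small Network

The remaining algorithms do not read the whole network. A *query* takes a mark and returns the species $A$, if any, whose interval $U_A$ contains it. Alternatively, it takes a mark and a multiset, and returns the proposed reaction, if any, and whether it is forced.

Let $N=\max\{k,\lceil\varepsilon^{-2}\log^3(d/\varepsilon)\rceil\}$, so that $\delta_N\le C\varepsilon$. Choose $K$ with $N\le K\le CN$ such that more than $K-N$ ticks occur in $[0;T]$ with probability at most $e^{-N}$.

Ignoring later ticks turns the $N$-molecule system into a decision process with $K$ stages. Each stage reveals a mark $u$ and independent side data $y$, namely the waiting time and the set $J$. The first $N$ stages fill the slots and ignore $y$. Each stage ends with a decision $a\in\{0,1\}$, which may have no effect.

The optimal cost from a history $h$ satisfies
$$W(h)=\mathbb E_u\,\mathbb E_y\min_aW(h,u,y,a),\tag{11}$$
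with $W=\Psi$ after $K$ stages. Write $W_\Psi$ for its value at the empty history. On paths of mass at most $4$, a cost varies by at most $8$. Thus
$$|W_\Psi-V_N(\Psi)|\le8e^{-N}.\tag{12}$$

Now draw a *pool* of independent marks $u_1,\dots,u_M$. Define $\hat W$ by (11), with $\mathbb E_u$ replaced by the average over the pool.

**Proposition 5.** For $M\ge K$ and every finite family $\mathcal F$ of costs,
$$\mathbb E\max_{\Psi\in\mathcal F}|\hat W_\Psi-W_\Psi|\le CK\sqrt{\frac{K\log(2M)+\log|\mathcal F|}M}.$$
The same holds if the pool consists of pairs $(u,y)$ and replaces both expectations.

*Proof.* Let $g_h(u)=\mathbb E_y\min_aW(h,u,y,a)$ and
$$\mathrm{err}(h)=\Big|\frac1M\sum_ig_h(u_i)-W(h)\Big| .$$
Then
$$|\hat W-W|(h)\le\mathrm{err}(h)+\mathbb E_y\max_{i,a}|\hat W-W|(h,u_i,y,a).$$
By iteration, $\max_\Psi|\hat W_\Psi-W_\Psi|$ is at most $\sum_{j<K}\mathbb E_{y_1,\dots,y_j}\max\mathrm{err}(h)$. Each maximum runs over the cost and over the pool indices and decisions of a history of length $j$. There are at most $|\mathcal F|(2M)^K$ such choices.

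Fix one choice and the side data, and condition on the pool marks used in $h$. These marks contribute at most $8K/M$ to $\mathrm{err}(h)$. The other terms $g_h(u_i)-W(h)$ are independent, centered and bounded by $8$. Hoeffding's inequality and a union bound give the claim. For the second statement, regard $(u,y)$ as the mark. ∎

**Theorem 4 (Computation of the Value).** For a $(k,\Lambda,T)$-bounded CCRN with $d$ observables and a cost $\Psi$, a randomized algorithm finds $V(\Psi)$ within $\varepsilon$ with probability at least $2/3$. It uses at most
$$\exp\big(C\varepsilon^{-2}\log^4(d/\varepsilon)\big)$$
queries, evaluations of $\Psi$ and operations, independently of $|\mathcal S|$ and $|\mathcal R|$.

*Proof.* Draw a pool of $M=K^6$ pairs, and evaluate $\hat W_\Psi$ on its tree with $(2M)^K$ leaves. By Theorem 2, (12), Proposition 5 and Markov's inequality, the error is at most $C\varepsilon$ with probability at least $2/3$. ∎

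**Theorem 5 (Reduced CCRN).** Let $s_\varepsilon=(\varepsilon^{-1}\log d)^{C\log(1/\varepsilon)}$. For a $(k,\Lambda,T)$-bounded CCRN with $d$ observables, a randomized algorithm using at most $s_\varepsilon$ queries and operations returns a CCRN with the following properties.

1. It consists of at most $s_\varepsilon$ of the original species and reactions, with new rate bounds and a new initial condition.
2. With probability at least $2/3$, each trajectory of either CCRN is within $\varepsilon$, in $\|\cdot\|_T$, of a trajectory of the other.

On that event, the two CCRNs have the same optimal value up to $\varepsilon$ for all costs simultaneously. Their observed reachable sets are within Hausdorff distance $\varepsilon$ at all times $t\le T$.

*Proof.* We first resample the rates, and then discard reactions with small flux.

*Step 1: the sampled network.* Draw a pool of $M=K^6$ marks, and let $\lambda$ be the measure giving mass $\Lambda/M$ to each. The *sampled network* has initial condition $\lambda(U_A)/\Lambda$. Reaction $r$ has upper bound $\lambda(U_r)$, and its lower bound is the $\lambda$-measure of the forced part of $U_r$.

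This network satisfies (B1) and (B2), and its initial mass is at most $1$. In (11), a mark matters only through the species or reaction it selects and whether the proposal is forced. Hence $\hat W_\Psi$ is the value of the $K$-stage process of the sampled network.

Let $\mathcal B$ be the set of original trajectories. By Theorem 3, it has an $\varepsilon$-net $\mathcal Y\subseteq\mathcal B$ with $\log|\mathcal Y|\le CK^2$. Let $\mathcal F$ consist of the costs
$$\Psi_0(x)=-\inf_{v\in\mathcal B}\|x-v\|_T,\qquad\Psi_y(x)=\|x-y\|_T\quad(y\in\mathcal Y).$$
All of them have original optimal value $0$. By Theorem 2, (12) and Proposition 5, with probability at least $2/3$ the $N$-molecule values of the sampled network satisfy
$$|\hat V_N(\Psi)|\le C\varepsilon\qquad\text{for all }\Psi\in\mathcal F .\tag{13}$$
We fix such a pool.

*Step 2: comparison of trajectories.* Let $t^*\le T$ be the largest time up to which all trajectories of the sampled network exist and have mass at most $2$. By Remark 1, Theorem 1 applies to this network on $[0;t^*]$.

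Take any of its trajectories $\hat v$, and let $\hat X$ follow the corresponding open-loop policy. On $[0;t^*]$, the expected distance from $\hat X$ to $\hat v$ is at most $C\varepsilon$. By (13) for $\Psi_0$, so is the expected distance from $\hat X$ to $\mathcal B$. Thus $\hat v$ is within $C\varepsilon$ of an original trajectory on $[0;t^*]$.

The observable $o_1$ now gives $|\hat v|\le1+C\varepsilon\le3/2$ on this interval, for every $\hat v$. By (2), this forces $t^*=T$.

Conversely, Theorem 2 for the sampled network and (13) for $\Psi_y$ show that each $y\in\mathcal Y$ is within $C\varepsilon$ of a sampled trajectory. The same follows for each element of $\mathcal B$.

*Step 3: truncation.* Delete the reactions whose new upper bound is zero. Let $z(A)$ be the least size of a derivation of $A$. That is, $z(A)=1$ for species present initially. Otherwise $z(A)$ is the least value, over reactions producing $A$, of
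$$z(r)=1+\sum_B\rho_r(B)\,z(B).$$
Trajectories are supported on species with finite $z$.

For a sampled trajectory $\hat v$ and $0<\theta\le1/4$, put $w_A=\hat v_Ae^{\theta z(A)}$ and $\Phi=|w|-|\hat v|$. Then $\Phi(0)\le2\theta$. Dropping consumption terms and using (1), we get
$$\partial_t\Phi\le k\Lambda\sum_\rho\big(e^\theta w^{[\rho]}-\hat v^{[\rho]}\big)\le k\Lambda e^{|\hat v|}\big(e^{\theta+\Phi}-1\big)\le C(\theta+\Phi)$$
as long as $\theta+\Phi\le1$. For a small $\theta$ depending only on $k,\Lambda,T$, this condition persists on $[0;T]$.

The reactions with $z(r)>s$ therefore carry total flux at most $e^{-\theta s}\Lambda e^{\theta+|w|}\le Ce^{-\theta s}$. Take $s=\lceil\theta^{-1}\log(1/\varepsilon)\rceil$, and keep only the species and reactions with $z\le s$. By (2) and Gronwall's inequality, this changes the trajectory of every control by at most $C\varepsilon$ in $\ell_1$.

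Each remaining species or reaction is determined by an ordered tree with at most $s$ nodes. Every node is labeled by a pool index and by either a product position or the flag "initial". There are at most $(4(k+1)M)^s$ such trees. Enumerating them, and querying the $M$ marks for each reactant multiset, constructs the network. Since $M\le C(\varepsilon^{-1}\log d)^{30}$, the stated bounds follow. ∎

**Example 3.** In Example 1, fix $\Lambda$ and $T$ and observe the totals of infected and of vaccinated. For every $n$, a system with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ molecules determines the optimal vaccination cost within $\varepsilon$. So does a subnetwork with $\exp(O(\log^2(1/\varepsilon)))$ species.

## V. Sharpness

*The exponent.* Take two species, no reactions and $v_0=(1/2,1/2)$, and observe the first species. Its initial count is binomial, so the error in Theorem 1 is at least of order $N^{-1/2}$.

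*The observables.* If $v_0$ is uniform on $n$ species, then $|X(0)-v_0|\ge1-N/n$. No bound on the $\ell_1$ distance between full states can be uniform in $n$.

*The horizon.* Consider $A+B\to2A$ with rate $\Lambda$, total mass $1$ and $v_0(A)=1/(1+e^{\Lambda T})$, and observe $A$. The logistic equation gives $v_A(T)=1/2$. If $N\le e^{\Lambda T}/2$, the chain has no molecule of $A$ with probability at least $1/2$, so the expected error is at least $1/4$. The number of molecules must therefore be at least exponential in $\Lambda T$.

*The accuracy.* The running time cannot be polynomial in $1/\varepsilon$ under standard complexity assumptions.

**Proposition 6.** For $(3,1,1)$-bounded CCRNs with a linear final cost, computing the optimal value within $\varepsilon$ is NP-hard when $1/\varepsilon$ is given in unary.

*Proof.* Take a graph on $\{1,\dots,n\}$, and let $c=1/(2n+2)$. Start with concentration $c$ of each of $A_0,\dots,A_n$. The reactions $A_i\to B_i$, for $i\ge1$, have rates in $[0;1]$. The following have rate $1$:
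$$A_0\to B_0,\qquad B_0+B_i\to B_0+B_i+Z^+\ \ (i\ge1),\qquad B_i+B_j\to B_i+B_j+Z^-\ \ (ij\text{ an edge}).$$
The total mass stays at most $5/8$. We have $v_{B_0}=c(1-e^{-t})$ and $v_{B_i}=x_i(t)v_{B_0}$ with $x_i(t)\in[0;1]$. Hence
$$\partial_t(v_{Z^+}-v_{Z^-})=v_{B_0}^2\Big(\sum_ix_i-\sum_{ij\text{ an edge}}x_ix_j\Big).$$
The bracket is multilinear, and its maximum on $[0;1]^n$ is the independence number $\iota$ of the graph. It is attained at all times by using rate $1$ on a largest independent set and rate $0$ elsewhere.

The minimum of $v_{Z^-}(1)-v_{Z^+}(1)$ is thus $-\iota c^2\int_0^1(1-e^{-t})^2dt$. Accuracy of order $n^{-2}$ determines $\iota$. ∎

## VI. Conclusion

For networks with bounded reactions, rates, mass and horizon, the number of molecules needed to approximate the optimal control problem does not depend on the number of species. The same holds for the size of a reduced network and for the number of queries needed to estimate an optimal value.

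These results complement [1], whose reduction is exact for any horizon but depends on coincidences between rates. Our constants are large, and the algorithms have not been evaluated experimentally. We do not know whether the logarithms of $N$ in Theorem 1 can be removed, or whether the size in Theorem 5 can be made polynomial in $1/\varepsilon$.

## VII. Proof of Proposition 4

The weights in question charge the molecules of the chain itself. Their species may have very small $\mu$-measure, so Proposition 3 does not suffice. We describe these molecules by their ancestry, which is short and involves few blocks of the noise.

*Step 1: pedigrees.* Define a countable set $\mathcal T$ of formal *pedigrees* $D$, each with a length $\ell(D)$ and a random species $\mathrm{sp}(D)$.

- Each $i\in\{1,\dots,N\}$ is a pedigree. Its length is $\log(2N)$, and its species is the initial content of slot $i$.
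- Given pedigrees $D_1,\dots,D_j$ with $0\le j\le k$, and integers $0\le l<N$, $n\ge1$ and $1\le c\le k$, the tuple $(l,n,c;D_1,\dots,D_j)$ is a pedigree. Its length is $\log(2Nk(k+1)2^n)+\sum_i\ell(D_i)$. Its species is the $c$-th product of the reaction that the mark of the $n$-th tick in $(t_l;t_{l+1}]$ proposes for $\sum_i\mathrm{sp}(D_i)$.

Where this is undefined, $\mathrm{sp}(D)$ is a fixed species. Thus $\mathrm{sp}(D)$ depends only on the blocks named in $D$. We denote their index set by $\mathrm{dep}(D)$, and note that $|\mathrm{dep}(D)|\le\ell(D)$.

Let $z_h$ be the sum of $e^{-\ell(D)}$ over pedigrees of height at most $h$. Then
$$z_{h+1}\le\frac12+\frac1{2(k+1)}\sum_{j=0}^kz_h^j,$$
so $\sum_De^{-\ell(D)}\le1$ by induction.

Under any policy, each molecule present has its own pedigree $D$, given by its true ancestry, and its species is $\mathrm{sp}(D)$. Let $G(t)$ be $1/N$ times the total length of these pedigrees at time $t$.

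Suppose that the clock of $J$ ticks, and that this is the $n$-th tick of its step. Then $G$ increases by at most $k/N$ times the sum of $C\log N+n$ and the lengths of the pedigrees in $J$. The total clock rate is at most $CN$, and the clocks containing any given slot have total rate at most $C$. The expected number of earlier ticks in the current step is also at most $C$. Therefore
$$\mathbb EG(t)\le\log(2N)+C\int_0^t\big(\log N+\mathbb EG(s)\big)\,ds .$$
These expectations are bounded on $[0;T]$, since $G$ grows at most exponentially in the number of ticks. Gronwall's inequality gives
$$\mathbb EG(t)\le C\log N .\tag{14}$$

*Step 2: lifting the weights.* Let $\mathcal D=\mathcal S\sqcup\mathcal T$, with $\mathrm{sp}(A)=A$ and $\mathrm{dep}(A)=\emptyset$ for $A\in\mathcal S$. Let $\hat\mu$ equal $\mu$ on $\mathcal S$ and $e^{-\ell}$ on $\mathcal T$. It is deterministic and has $|\hat\mu|\le2$.

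*Lifted atoms* are defined like atoms, with $\mathcal D$ in place of $\mathcal S$. The map $\mathrm{sp}$ sends lifted atoms to atoms, and $\mathrm{dep}$ extends to them by taking unions. Let $\bar\omega$ now denote the reference weight of $\hat\mu$.

Fix an outcome, a control $\beta$ and a weight $\omega$ as in the proposition. Let $y_l$ equal $v^\beta(t_l)$ on $\mathcal S$ and give mass $1/N$ to the pedigree of each molecule present at $t_l$. Its image under $\mathrm{sp}$ is $x_l+v^\beta(t_l)$. By Proposition 3,
$$\mathrm{Ent}(y_l\,|\,\hat\mu)\le C+G(t_l).$$
With the convention $0/0=0$, define
$$\hat\omega(l,o)=\omega(l,o),\qquad \hat\omega(l,\Gamma)=\omega(l,\mathrm{sp}\,\Gamma)\,\frac{y_l^{[\Gamma]}}{(x_l+v^\beta(t_l))^{[\mathrm{sp}\,\Gamma]}} .$$
This weight is dominated by $(y_l)$. By the multinomial theorem, its image under $\mathrm{sp}$ is $\omega$.

Put $H=\log(dN)+\tau\sum_{l<N}G(t_l)$. It depends on neither $\beta$ nor $\omega$, and $\mathbb EH\le C\log(dN)$ by (14). From (9), and from $\sum_\Gamma\Gamma(D)y_l^{[\Gamma]}\le e^6y_l(D)$, we obtain
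$$\mathrm{KL}\big(\mathrm{Poi}(m\hat\omega)\,\|\,\mathrm{Poi}(m\bar\omega)\big)\le CmH,\qquad\sum_{l,\Gamma}\hat\omega(l,\Gamma)\,|\mathrm{dep}(\Gamma)|\le CH .\tag{15}$$

*Step 3: a chain of approximations.* Let $m$ range over $1,2,4,\dots,m^*$, where $m^*$ is the least power of two that is at least $N$. A *seed* is a pair $\sigma=(\sigma',\sigma'')$ of finite multisets of lifted atoms. At level $m\ge2$, it defines
$$q^\sigma=p^{\,\mathrm{sp}(\sigma')/m}-p^{\,2\,\mathrm{sp}(\sigma'')/m}.$$
At level $1$ we omit the second term. The sequence $q^\sigma$ depends only on the blocks in $\mathrm{dep}(\sigma)$.

On the countable set of seeds, consider the laws
$$Q_m=\mathrm{Poi}(m\hat\omega)\otimes\mathrm{Poi}(m\hat\omega/2),\qquad P_m=\mathrm{Poi}(m\bar\omega)\otimes\mathrm{Poi}(m\bar\omega/2).$$
The law $P_m$ is deterministic. Images of independent Poisson families are again such families. Proposition 2 and (15) therefore give, for all $l$ and $A$,
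$$\mathbb E_{Q_m}\,q^\sigma_l(A)^2\le C/m,\qquad \mathrm{KL}(Q_m\|P_m)+\mathbb E_{Q_m}|\mathrm{dep}(\sigma)|\le CmH .\tag{16}$$

The sum $\sum_m\mathbb E_{Q_m}q^\sigma$ telescopes. By Proposition 2, each of its entries is within $C/\sqrt N$ of the corresponding entry of $p^\omega$. Since $\mathcal N$ is linear,
$$\mathcal N(p^\omega)\le\sum_m\mathbb E_{Q_m}\mathcal N(q^\sigma)+\frac C{\sqrt N}\sum_i|\Delta_i| .\tag{17}$$

*Step 4: an exponential inequality for one seed.* For a deterministic vector $q$, let
$$\mathcal Q_i(q)=\langle q,\Delta_i\rangle^2+\mathbb E\big[\langle q,\Delta_i\rangle^2\,\big|\,Y_1,\dots,Y_{i-1}\big].$$
This is a random quadratic form, which we may also evaluate at random vectors. For a sequence $q$, put $\mathcal Q(q)=\sum_i\mathcal Q_i(q_{(i-N)^+})$. We claim that every fixed seed and every $\theta>0$ satisfy
$$\mathbb E\exp\Big(\theta\mathcal N(q^\sigma)-\frac{\theta^2}2\mathcal Q(q^\sigma)-|\mathrm{dep}(\sigma)|\Big)\le1 .\tag{18}$$

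For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For fixed $q$, the factor
$$F_i(q)=\exp\big(\theta\langle q,\Delta_i\rangle-\theta^2\mathcal Q_i(q)/2\big)$$
therefore has conditional mean at most $1$ given $Y_1,\dots,Y_{i-1}$. It is also bounded by $e^{1/2}$, since $x-x^2/2\le1/2$.

Use the latter bound for $i\in\mathrm{dep}(\sigma)$. Then condition on the blocks in $\mathrm{dep}(\sigma)$. This fixes $q^\sigma$ and leaves the other blocks independent, with their original laws. Each remaining factor $F_i$ depends only on $Y_1,\dots,Y_i$. Integrating the remaining blocks in decreasing order proves (18).

*Step 5: change of measure.* Take $\theta_m=m\sqrt{N\log(dN)}$. Let $\mathcal Z_m$ be the average over $\sigma\sim P_m$ of the exponential in (18), with $\theta=\theta_m$. It depends on neither $\beta$ nor $\omega$, and $\mathbb E\mathcal Z_m\le1$. Let
$$R=\sum_i\Big(|\Delta_i|^2+\mathbb E\big[|\Delta_i|^2\,\big|\,Y_1,\dots,Y_{i-1}\big]\Big),$$
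so that $\mathbb ER\le C/N$ by (10).

By the Cauchy–Schwarz inequality, $\langle q,\Delta\rangle^2\le|\Delta|\sum_A|\Delta(A)|\,q(A)^2$. Together with (16), this gives $\mathbb E_{Q_m}\mathcal Q(q^\sigma)\le CR/m$.

For each outcome, apply the variational inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ to the exponent in (18). Using (16) and $\log\mathcal Z_m\le\mathcal Z_m$, we get
$$\mathbb E_{Q_m}\mathcal N(q^\sigma)\le\frac{CmH+\mathcal Z_m}{\theta_m}+\frac{C\theta_mR}m .$$
The right-hand side depends on neither $\beta$ nor $\omega$, and its expectation is at most $C\sqrt{\log(dN)/N}$.

Let $Z$ be the sum of these bounds over the $O(\log N)$ levels, plus the last term of (17). That term has expectation at most $C/\sqrt N$ by (10). Hence $\mathcal N(p^\omega)\le Z$ and $\mathbb EZ\le C\delta_N$. ∎
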